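# Accuracy Versus Robustness in the Teacher-Student Setting: Exact Specialization Laws for Slightly Wider Students of Random Deep ReLU Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments in the teacher-student setting indicate that robust students are more *specialized*: more teacher nodes are reproduced by student nodes of the same layer. We determine exactly how much specialization is forced by accuracy and how much by robustness. The teacher is a Gaussian-initialized ReLU network with any fixed number $L\ge2$ of hidden layers and large width $n$. The data are Gaussian on a subspace whose dimension is at least proportional to $n$. The student has the same depth, unrestricted weights, and $n+s_\ell$ nodes in layer $\ell$, where $2\le s_\ell\le cn$ for a small constant $c$. With high probability over the teacher, as the squared loss tends to zero, the largest possible number of unmatched teacher nodes in layer $\ell\ge2$ is exactly $s_\ell$. As the oracle-adversarial loss tends to zero, it is exactly $\lfloor s_\ell/2\rfloor$. In the first layer both numbers are zero. For the last hidden layer the laws extend to width $3n$: specialization can first disappear completely at width $2n$ for accurate students, and at width $3n$ for robust ones. The loss tolerances come from a compactness argument and are not explicit.

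## 1 Introduction

A network can fit its data almost perfectly and still make large errors under small input perturbations (Szegedy et al., 2014). To understand this, one would like to know how the hidden representation of a robust network differs from that of a merely accurate one.

Yang et al. (2021) made this question concrete by letting a teacher network supply the labels. Each student node can then be compared with the teacher nodes of its layer. In deep students slightly wider than their teacher, they found that robustness and specialization increase together, and they hypothesized that failures of specialization cause adversarial examples. Their theory treats one hidden layer, where fitting the data already forces specialization inside the data subspace. It leaves open whether robustness forces specialization in deeper layers, and whether it forces more than accuracy does.

In this paper, we answer both questions for wide random teachers and slightly wider students of the same depth, in the limit of vanishing loss. The data are Gaussian with rank at least proportional to the width, and we assume nothing about the student's weights. Call the nodes in excess of the teacher's width *spare*.

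**(1)** In every layer above the first, leaving a teacher node unmatched costs exactly one spare node for an accurate student, and exactly two for a robust student (Theorem 1).

**(2)** In the last hidden layer these prices hold until no matched node is left. This gives sharp over-parameterization thresholds of $2$ and $3$ (Theorem 2).

**(3)** In the first layer every teacher node is matched. For a robust student the match includes the weights orthogonal to the data (Corollary 1).

So the hypothesis of Yang et al. holds here with a precise allowance. Up to $\lfloor s/2\rfloor$ unmatched nodes in a deep layer with $s$ spare nodes are compatible with perfect robustness. One more forces an adversarial loss bounded away from zero, however small the standard loss is. The mechanism operates inside the data subspace and needs at least two hidden layers.

## 2 Related Works

**Adversarial examples.** Melamed et al. (2023) prove that two-layer networks trained on a low-dimensional subspace are vulnerable in the orthogonal directions. Berner et al. (2023) show that uniform accuracy can need exponentially more samples than average accuracy. Petersen et al. (2021) show that networks of fixed size do not form a closed set in $L^p$. Our accurate but unspecialized students have diverging weights, as their examples do.

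**Teacher-student setting.** Specialization in two-layer networks has been studied through training dynamics (Saad and Solla, 1995; Goldt et al., 2019). Tian (2020) gives conditions for specialization in the lowest layer of a deep ReLU student, and observes it experimentally in all layers. Yang et al. (2021) extend the two-layer analysis to low-rank data and introduce the oracle-adversarial examples used here.

**Identifiability.** Under suitable conditions, a deep ReLU network is determined by its function (Phuong and Lampert, 2020; Rolnick and Kording, 2020; Bona-Pellissier et al., 2023; Grigsby et al., 2023). Grillo and Montúfar (2026) obtain an open set of identifiable parameters in every architecture whose input and hidden widths are at least two. These works assume exact equality, and they fix the architecture or impose conditions on the competing network. Our students are wider, have arbitrary weights, and agree with the teacher only approximately. We take from this literature the idea of reading weights from the way boundaries bend.

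**Proof techniques.** Lemma 5 adapts the first-layer-collapse principle of Safran et al. (2024) and Safran (2026a,b), which was developed for depth lower bounds. Lemma 2 is a constrained walk in the style of Beck and Fiala (1981) and Lovett and Meka (2015). Identity (2) is an inclusion-exclusion formula. Bakaev et al. (2025) use such formulas to reduce depth.

## 3 Deep Teacher-Student Setting in Low-Dimensional Input

### 3.1 Teacher network assumptions

Fix $L\ge2$ and $\omega\in(0,1]$. The input $x$ is standard Gaussian on a subspace $\mathcal X\subseteq\mathbb R^d$ of dimension $r\ge\omega n$. The ambient dimension $d$ is arbitrary.

The teacher $f^*$ has $L$ hidden layers of $n$ nodes, activation $\sigma(t)=\max(t,0)$, and one linear output. Its weight matrices are $W_1,\dots,W_{L+1}$. In an orthonormal basis of $\mathcal X$, the entries of $W_1$ are $N(0,1/r)$. Its components orthogonal to $\mathcal X$ are arbitrary. The other weights are $N(0,2/n)$ and the biases are $N(0,1)$. All these Gaussian variables are independent.

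The student $f$ is any fully connected ReLU network with $L$ hidden layers of widths $m_\ell=n+s_\ell$ and one linear output. For an arbitrary attack radius $\rho>0$, its standard and oracle-adversarial losses are

$$
\mathcal L_{\rm std}=\mathbb E\,|f(x)-f^*(x)|^2,\qquad
\mathcal L_{\rm adv}=\mathbb E\max_{x'\in\mathbb R^d:\ \|x'-x\|\le\rho}|f(x')-f^*(x')|^2. \tag{1}
$$

### 3.2 Student specialization under the two losses

**Notation.** We write $g_i$ for the pre-activation of teacher node $i$ and $h_k$ for that of student node $k$. Teacher node $i$ is *$\delta$-matched* if some student node $k$ of the same layer and some real $\lambda$ satisfy

$$\mathbb P\big(|\lambda h_k(x)-g_i(x)|\le\delta\big)\ge0.99.$$

Thus a single student node, with a single scale, must follow the teacher node across the data. We allow $\lambda<0$ because $\sigma(t)$ and $\sigma(-t)$ differ by a linear term.

For fixed widths and $\bullet\in\{{\rm std},{\rm adv}\}$, define

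$$
u_\ell^\bullet=\lim_{\delta\downarrow0}\ \lim_{\epsilon\downarrow0}\ \max_{f:\ \mathcal L_\bullet\le\epsilon}\#\{\text{teacher nodes of layer }\ell\text{ that are not }\delta\text{-matched}\}.
$$

Both limits exist by monotonicity.

**Theorem 1 (Exact Specialization Laws).** *There is $c=c(L,\omega)>0$ such that the following holds with probability $1-o(1)$ over the teacher as $n\to\infty$. Whenever $2\le s_\ell\le cn$ for all $\ell$, we have $u_1^{\rm std}=u_1^{\rm adv}=0$ and*

$$u_\ell^{\rm std}=s_\ell,\qquad u_\ell^{\rm adv}=\lfloor s_\ell/2\rfloor\qquad(2\le\ell\le L).$$

The proof is in Appendix A.11. In particular, for each $\delta>0$ there is $\epsilon_0>0$ such that every student with more than $\lfloor s_\ell/2\rfloor$ unmatched nodes in some layer has $\mathcal L_{\rm adv}>\epsilon_0$. For small $\delta$, such students exist with arbitrarily small $\mathcal L_{\rm std}$. The number $\epsilon_0$ depends on the teacher, $\delta$ and $\rho$, but not on the size of the student's weights.

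The last hidden layer may be much wider.

**Theorem 2 (Thresholds Two and Three).** *On the same event, if $2\le s_\ell\le cn$ for $\ell<L$ and $0\le s_L\le2n$, then*

$$u_L^{\rm std}=\min(s_L,n),\qquad u_L^{\rm adv}=\lfloor s_L/2\rfloor.$$

For example, at $m_L=2n$ an accurate student need not match any teacher node in that layer, while a robust student must match at least half of them.

The standard loss does not depend on first-layer weights orthogonal to $\mathcal X$. The adversarial loss determines them, at any radius.

**Corollary 1 (Out-of-Plane Specialization).** *In the setting of Theorem 1, for every $\delta>0$ there is $\epsilon>0$ with the following property. If $\mathcal L_{\rm adv}\le\epsilon$, then the weight-and-bias vector in $\mathbb R^{d+1}$ of each first-layer teacher node is within $\delta$ of a multiple of that of a first-layer student node.*

## 4 Adversarial Examples and Spare Nodes

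### 4.1 Two ways to avoid specialization

Let $i$ be a teacher node in layer $\ell\ge2$. Let $u$ be a pre-activation of layer $\ell-1$, shifted so that its sign splits the data roughly in half. Two spare nodes of layer $\ell-1$ compute $\sigma(\pm u)$, and they can be shared by all $i$. Checking each sign of $u$ gives, for every $t\ge1$,

$$
\sigma(g_i)=\sigma\big(g_i-t\sigma(u)\big)+\sigma\big(g_i-t\sigma(-u)\big)-\sigma\big(g_i-t|u|\big). \tag{2}
$$

So three student nodes can replace node $i$ exactly, although none of them follows $g_i$ on both halves.

Now omit the third node and let $t\to\infty$. The error concentrates near $\{u=0\}$, so the standard loss vanishes. On that surface, however, the feature is still wrong by $\sigma(g_i)$. This student saves a node and leaves an error that an adversary can reach.

### 4.2 Why does robustness cost a second node?

We must rule out every cheaper construction. First, we use incoming weights to *dedicate* each student node to at most one teacher node. Next, through any typical input we construct a large affine slice. On it, every lower student node is either constant or follows a teacher node. The student nodes relevant to teacher node $i$ then behave like $g_i$ plus constant offsets.

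Some offset must be zero, since the teacher's kink has to be reproduced. Suppose two nodes take turns doing so. By continuity, at some input the first has a small nonzero offset. The second must reproduce the teacher's kink there, so no node is left to cancel the displaced kink of the first. Such inputs can have vanishing probability, which is why only the adversarial loss detects them.

## 5 Conclusion and Future Work

For slightly wider students of wide random ReLU teachers, vanishing adversarial loss halves the worst-case number of unmatched nodes in every layer above the first. This is a statement about all students with small loss, and it does not say which of them training finds. We have not estimated $c$ or the loss tolerances. Explicit tolerances, wider intermediate layers, data of rank $o(n)$ and trained teachers are left open.

## A Proofs

### A.1 Notation

Until Section A.12 we work in $\mathcal X\cong\mathbb R^r$. Constants depend only on $L$ and $\omega$, the constant $c$ is chosen last, and $n$ is large. Signs take the three values $+,0,-$. The vector of all hidden teacher pre-activations is $g(x)\in\mathbb R^{nL}$. A set in a subscript selects coordinates or rows. The teacher's weight from $j$ to $i$ is $W_{ij}$, and the student's weights are denoted by $A$.

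A *pattern* is a vector $q\in\{0,1\}^{nL}$. It is *admissible* if it has at least $n/5$ ones in each layer. The pattern of a point $x$ is $q_j=\mathbf 1[g_j(x)>0]$.

Replacing each $\sigma(g_j)$ by $q_jg_j$ turns the pre-activations into affine functions $\hat g_j$, with Jacobian $M$. If $j$ lies in a lower layer than $i$, let $B_{ij}$ be the sum of the weight products over all paths from $j$ to $i$ whose intermediate nodes have $q=1$. Otherwise let $B_{ij}=0$. With $\xi_j=(1-2q_j)g_j$ we have $\sigma(g_j)=q_jg_j+\sigma(\xi_j)$. Hence, everywhere,

$$g_i=\hat g_i+\sum_jB_{ij}\,\sigma(\xi_j). \tag{3}$$

Put $\alpha=\omega/100$ and $\Lambda=10^4L$. Given constants $\tau,\kappa,\gamma$, call $z\in\mathbb R^{nL}$ *regular* if

- each layer has at least $n/4$ positive entries;
- at most $\alpha n$ entries satisfy $|z_j|<2\tau$;
- $\|z_T\|\le\sqrt{\kappa n}$ whenever $|T|\le\gamma n$.

A point $x$ is regular if $g(x)$ is.

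### A.2 Lemma 1

**Lemma 1 (Geometry of the Teacher).** *There are positive constants $a,b,\tau,\kappa,\gamma,\mu$ with $\tau\le1$, $\gamma\le\alpha/10$ and $2\Lambda\sqrt\kappa/a<\tau\sqrt\alpha/b$ such that the following hold with probability $1-o(1)$.*

**(T1)** *$\|M\|\le b$ for every pattern. For admissible patterns, $\|M^\top\lambda\|\ge a\|\lambda\|$ whenever $\lambda$ has at most $3\alpha n$ nonzero entries.*

**(T2)** *For admissible patterns, $\det B_{Q,F}\ne0$ whenever $F$ lies in one layer, $Q$ lies in higher layers, and $|Q|=|F|\le n/10$. The output weights are nonzero. Each row of $W_2,\dots,W_L$ has at least $0.4n$ entries above $0.1/\sqrt n$, and at least $0.4n$ below $-0.1/\sqrt n$.*

**(T3)** *There is a compact connected set $\Omega$ of data probability at least $0.999$ with the following properties. For $x\in\Omega$, every vector within $2b\mu\sqrt n$ of $g(x)$ is regular, $\|g(x)\|_\infty\le n^{1/4}$, and at most $n^{3/4}$ entries of $g(x)$ vanish.*

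In particular, $g$ is $b$-Lipschitz, and all points within $\mu\sqrt n$ of $\Omega$ are regular.

*Proof.* **(T1).** With probability $1-o(1)$ all the norms $\|W_\ell\|$ are $O(1)$, which gives $b$. We use the following consequence of Halko et al. (2011, Proposition 10.4). If $G$ is a standard Gaussian $N'\times k$ matrix with $N'\ge2k\ge8$, and $0<t\le1/(2e)$, then its smallest singular value is at most $t\sqrt{N'}$ with probability at most $(2et)^{N'/2}$.

Fix an admissible pattern and a support $T$ of size at most $3\alpha n$. Split $\lambda$ into layers and put

$$\zeta_L=\lambda_L,\qquad \zeta_\ell=\lambda_\ell+\operatorname{diag}(q_\ell)W_{\ell+1}^\top\zeta_{\ell+1},\qquad\text{so that } M^\top\lambda=W_1^\top\zeta_1.$$

Each $\zeta_\ell$ ranges over a subspace of dimension at most $3\alpha n$ that is independent of $W_\ell$. Each layer has at least $n/6$ coordinates outside $T$ with $q=1$. Using these coordinates, we obtain $\|\zeta_\ell\|\ge(t/2)\|\zeta_{\ell+1}\|$ and $\|M^\top\lambda\|\ge t\|\zeta_1\|$ for all $\lambda$, except with probability $L(2et)^{\omega n/12}$. A small constant $t$ allows a union bound over the at most $4^{nL}$ pairs $(q,T)$. Since $\|\lambda_\ell\|\le\|\zeta_\ell\|+O(\|\zeta_{\ell+1}\|)$, this gives $a$.

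**(T2).** Join $F$ to $Q$ by vertex-disjoint paths whose intermediate nodes have $q=1$ and lie outside $Q$. With weight one on these paths and zero elsewhere, $B_{Q,F}$ is a permutation matrix. So its determinant is a nonzero polynomial in the weights, and is almost surely nonzero. The statement about rows follows from Hoeffding's inequality.

**(T3).** Fix $x$ with $\|x\|\le2\sqrt r$. Given the lower layers, the entries of each layer of $g(x)$ are i.i.d. centered Gaussians. Except with exponentially small probability, their variance lies between $1$ and a constant. Choose $\tau$, then $\kappa$, then $\gamma$ small enough. Chernoff bounds, with a union bound over $T$, show that the following hold except with superpolynomially small probability:

- each layer has at least $n/3$ entries $\ge4\tau$;
- at most $\alpha n/2$ entries have modulus $<4\tau$, and at most $n^{3/4}$ have modulus $<2n^{-1/2}$;
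- $\|g_T(x)\|\le\sqrt{\kappa n}/3$ for all $|T|\le\gamma n$, and $\|g(x)\|_\infty\le n^{1/4}/2$.

Let $\Omega_0$ be the compact set of points with $\|x\|\le2\sqrt r$ that satisfy these conditions with the relaxed thresholds $3\tau$, $n^{-1/2}$, $\sqrt{\kappa n}/2$ and $n^{1/4}$.

Take independent data points $x,x'$. With probability $1-o(1)$, the arc $x\cos t+x'\sin t$, $0\le t\le\pi/2$, has norm at most $2\sqrt r$, and $g$ is $O(\sqrt n)$-Lipschitz in $t$ along it. A union bound over $n^2$ grid points shows that the whole arc lies in $\Omega_0$ with probability $1-o(1)$. So for a $1-o(1)$ fraction of teachers, some component $\Omega$ of $\Omega_0$ has probability at least $0.999$.

Finally choose $\mu$ with $2b\mu\le\min(\sqrt\kappa/2,\ \tau\sqrt{\alpha/2})$. A perturbation of norm $2b\mu\sqrt n$ changes at most $\alpha n/2$ entries by more than $\tau$, so the perturbed vector is regular. ∎

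From now on the teacher is fixed and satisfies (T1)–(T3).

### A.3 Lemma 2

**Lemma 2 (Constrained Walk).** *Fix an admissible pattern, a regular vector $z$, a subspace $V$ of codimension $p$, and a set $T$ of at most $\gamma n$ nodes. For $j\in T$, let $I_j$ be a compact interval with $0$ in its interior, and suppose $\Delta^2:=\sum_j|I_j|^2\le\Lambda^2\kappa n$. There is a random $v\in V$ with mean zero such that:*

1. *$(Mv)_j\in I_j$ for $j\in T$. For $j\notin T$, we have $|(Mv)_j|\le\tau$, and both $z_j\pm(Mv)_j$ have the sign of $z_j$.*
2. *With probability at least $3/4$, we have $\|v\|\le2\Delta/a$, and $(Mv)_j$ is an endpoint of $I_j$ for all but at most $p$ nodes of $T$.*

*Proof.* Start at $v=0$. Call $j$ *stopped* in three cases: $j\in T$ and $(Mv)_j$ is an endpoint of $I_j$; $j\notin T$ and $|z_j|<2\tau$; or $j\notin T$ and $|(Mv)_j|=\tau$. Continue while more than $p$ nodes of $T$ are unstopped and at most $\alpha n$ nodes are of the third kind.

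The rows of $M$ indexed by $T$ and by the stopped nodes number at most $3\alpha n$. In their span, the vectors annihilated by the stopped rows form a space of dimension greater than $p$. This space contains a nonzero $e\in V$, and (T1) gives $\|e\|\le\|M_Te\|/a$. Move along $e$ or $-e$ until a new node stops, choosing the two probabilities so that the step has mean zero.

The walk ends within $nL$ steps, and property 1 holds throughout. Orthogonality of martingale increments gives

$$\mathbb E\|v\|^2\le a^{-2}\,\mathbb E\|M_Tv\|^2\le\Delta^2/a^2.$$

So $\|v\|\le2\Delta/a$ with probability at least $3/4$. In that case at most $b^2\|v\|^2/\tau^2<\alpha n$ nodes are of the third kind. The walk must therefore have ended with at most $p$ nodes of $T$ unstopped. ∎

### A.4 Lemma 3

**Lemma 3 (Reaching Many Boundaries).** *Let $x$ be regular, and use its pattern. Let $V$ have codimension $p$, let $K\ge10^4p$, and let $T$ be a set of at most $LK\le\gamma n$ nodes that are nonzero at $x$. There are $y\in x+V$ and $C\subseteq T$ with $|T\setminus C|\le K/1000$ such that:*

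- *the nodes of $C$ vanish at $y$, and their rows of $M$ are linearly independent on $V$;*
- *all other nodes keep their signs, and those outside $T$ change by at most $\tau$;*
- *$g(y)=\hat g(y)$ and $\|y-x\|\le2\Lambda\|g_T(x)\|/a$.*

*Proof.* By (T1), we can discard at most $p$ nodes of $T$ to make the remaining rows independent on $V$. Apply Lemma 2 with $z=g(x)$ and intervals with endpoints $-z_j$ and $(\Lambda-1)z_j$. The ratio $(z_j+(Mv)_j)/z_j$ is nonnegative with mean one, so it equals $\Lambda$ with probability at most $1/\Lambda$.

By Markov's inequality, some outcome satisfies property 2 and has at most $2LK/\Lambda$ ratios equal to $\Lambda$. Take $y=x+v$. At most $2p+2LK/\Lambda\le K/1000$ nodes of $T$ fail to reach zero. No $\hat g_j$ crosses zero, so $g(y)=\hat g(y)$ by (3). ∎

### A.5 Limits of students

Consider students $f^\nu$ with fixed widths at most $3n$, whose standard or adversarial loss tends to zero. We take limits along a fixed free ultrafilter, so every real sequence has a limit in $[-\infty,\infty]$. *Eventually* means for all $\nu$ in some set of the ultrafilter. We usually omit $\nu$ from student quantities and from scales $\lambda$.

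A sequence $h$ of affine functions that is not eventually zero has a nonzero limit after normalization. The zero set of this limit is the *limit boundary* of $h$. For an eventually zero sequence, the limit boundary is empty. Near any point off the limit boundary, $\sigma(h)$ is eventually affine. We say that $h$ *covers* a nonconstant affine function $g$ if $h/\lambda\to g$ for some nonzero scales $\lambda$. Equivalently, its limit boundary is $\{g=0\}$.

There is a finite union $\mathcal N$ of hyperplanes such that

$$f^\nu(x_\nu)\to f^*(x)\qquad\text{whenever }x_\nu\to x\notin\mathcal N. \tag{4}$$

If $\mathcal L_{\rm adv}\to0$, take $\mathcal N=\emptyset$. Indeed, any ball of radius $\rho/2$ lies in the attack ball with a fixed positive probability.

If $\mathcal L_{\rm std}\to0$, take all limit boundaries of the affine functions obtained by fixing a node and a pattern in either network. On a closed ball avoiding them, both networks are eventually affine. There, $L^2$ convergence implies uniform convergence.

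A *slice* is a sequence of affine subspaces $x_\nu+V_\nu$ of fixed codimension, with $x_\nu\to x\notin\mathcal N$ and $V_\nu\to V$. We identify $x+V$ with $x_\nu+V_\nu$ by isometries that send $x$ to $x_\nu$ and converge to the inclusion. The student is evaluated on $x_\nu+V_\nu$ and the teacher on $x+V$. Since $x\notin\mathcal N$, (4) gives $f\to f^*$ on a dense open subset of every slice.

### A.6 Lemma 4

**Lemma 4 (Covering Across Bends).** *Let $\xi_j^\nu\to\xi_j$ for $j\in J$, let $\hat g$ and $\hat h$ be affine, and suppose the affine functions $\hat g$ and $\xi_j$ have linearly independent gradients. For $S\subseteq J$ put*

$$g_S=\hat g+\sum_{j\in S}W_j\xi_j,\qquad h_S=\hat h+\sum_{j\in S}A_j\xi_j^\nu.$$

*If $h_S$ covers $g_S$ for some $S$, then one scale $\lambda$ works for all such $S$. These sets $S$ form a subcube of $\{0,1\}^J$, whose free coordinates are the $j$ with $A_j/\lambda\to W_j$.*

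We identify $S$ with the orthant on which $\xi_j>0$ for $j\in S$ and $\xi_j<0$ for $j\in J\setminus S$.

*Proof.* Choose $e^\nu\to e$ with $\partial_{e^\nu}\xi_j^\nu=0$ for all $j$ and $\partial_e\hat g=1$. If $h_S/\lambda_S\to g_S$, then $\partial_{e^\nu}\hat h/\lambda_S\to1$. So $\lambda=\partial_{e^\nu}\hat h$ works for every covered $S$.

Suppose two covered sets differ at $j$. Differentiate the difference of their functions along a convergent direction that changes $\xi_j^\nu$ at unit rate and fixes the others. This gives $A_j/\lambda\to W_j$. Conversely, if this limit holds, changing coordinate $j$ preserves covering. ∎

### A.7 Lemma 5

Let $y$ be a point of a slice, and let $Q$ be the set of teacher nodes in layers $\ge\ell$ that vanish at $y$. Call $y$ an *$\ell$-corner* if

- its pattern is admissible;
- each teacher node below layer $\ell$ is nonzero at $y$ or identically zero near $y$;
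- $g_Q$ is an open map near $y$.

Using the pattern of $y$, (3) becomes $g_i=\hat g_i+\sum_{j\in Q}B_{ij}\sigma(g_j)$ near $y$. This relates $g_Q$ and $\hat g_Q$ by a triangular homeomorphism, so the gradients of $\hat g_Q$ are independent on the slice. We can also shrink $Q$ to any subset by moving to a nearby corner.

**Lemma 5 (Most Boundaries Belong to the Same Layer).** *Let $y$ be an $\ell$-corner at which $Q$ has at least $n^{2/3}$ nodes in each layer $\ge\ell$. Suppose the student's layer-$\ell$ pre-activations are eventually affine near $y$. Then they cover all but fewer than $n^{2/3}$ of the layer-$\ell$ nodes of $Q$.*

*Proof.* Define $t_k=\sum_{k'>k}t_{k'}+\lceil\log_2(3n)\rceil+1$ for $k=L,\dots,1$. Each $t_k$ is $O(\log n)$.

Suppose a set $U$ of at least $n^{2/3}$ such nodes is uncovered. If a limit boundary of student layer $\ell$ has an equation in $\operatorname{span}(g_U)$, that equation involves at least two nodes. A random $t_\ell$-subset of $U$ contains the support of some such equation with probability at most $3n(t_\ell/|U|)^2=o(1)$. Fix a subset $U'$ that contains none, and take another $t_\ell$-subset $F\subseteq U\setminus U'$. Move to a corner whose vanishing set is $U'\cup F\cup Q'$, where $Q'$ has $t_k$ nodes in each layer $k>\ell$.

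For $S\subseteq F$, let $P_S$ consist of the nearby points where $U'\cup Q'$ vanishes and $g_F$ lies in orthant $S$. This is a nonempty open subset of the affine space

$$g_{U'}=0,\qquad \hat g_i+\sum_{j\in S}B_{ij}g_j=0\quad(i\in Q').$$

Suppose a limit boundary of student layer $\ell$ contains $P_S$. Its equation is a combination of these equations, with some coefficient vector $\lambda$ on $Q'$. The choice of $U'$ gives $\lambda\ne0$.

The functions $g_{U'},g_F,\hat g_{Q'}$ are independent. So the equation determines $\lambda$, and also $(\lambda^\top B)_j\mathbf 1[j\in S]$ for every $j\in F$. By (T2), fewer than $|Q'|$ of the numbers $(\lambda^\top B)_j$ vanish. Hence this boundary contains at most $2^{|Q'|}$ of the pieces $P_S$.

Since $3n\cdot2^{|Q'|}<2^{|F|}$, some piece has a point off all these limit boundaries. Near it, the student's next layer is eventually affine, while the teacher nodes $U'\cup Q'$ still vanish at that point.

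Now repeat the argument for $k=\ell,\dots,L-1$. At step $k$, take $F$ to be the $t_k$ remaining vanishing nodes of teacher layer $k$, take $Q'$ to be those above it, and take $U'$ empty. This step makes the activations of student layer $k+1$ eventually affine near the new point.

At the end, the student output is eventually affine near an $L$-corner with nonempty vanishing set $Q''$. By (4), $f^*$ is affine there. But $f^*$ equals an affine function plus a combination of $\sigma(g_j)$, $j\in Q''$, with nonzero coefficients and independent gradients. This is a contradiction. ∎

### A.8 Lemma 6

**Dedicated nodes.** We define these layer by layer. In layer $1$, student node $k$ is *dedicated* to $i$ if $h_k$ covers $g_i$ on $\mathcal X$. Whenever a teacher node $j$ has exactly one dedicated node, we call that node $\pi(j)$.

In layer $\ell\ge2$, the *agreement set* of a student node $k$ and scale $\lambda$ with teacher node $i$ is

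$$\operatorname{Ag}_i(k,\lambda)=\{j\text{ in layer }\ell-1:\ \pi(j)\text{ is defined and }A_{k\pi(j)}/\lambda\to W_{ij}\}.$$

Node $k$ is dedicated to $i$ if this set has more than $0.6n$ elements for some $\lambda$.

By (T2), the entries and $2\times2$ minors of $W_\ell$ are nonzero. So for fixed $i$ and $k$, two agreement sets are equal or disjoint, and **each student node is dedicated to at most one teacher node**. The latter also holds in layer $1$, by (T1).

Before moving to the next layer, we rescale each dedicated node and its fan-out so that its scale is a sign $\eta_k\in\{\pm1\}$. This does not change $f$.

**Adapted slices.** Let $x_\nu\to x$, and let $Z$ be the set of teacher nodes that vanish at $x$. Use the teacher's pattern at $x$. Let $\hat h_k$ be the student's affine functions for its own pattern at $x_\nu$.

On a slice through $(x_\nu)$, a teacher node $j\notin Z$ is *tracked* if $\pi(j)$ is defined and $\eta_{\pi(j)}\hat h_{\pi(j)}\to\hat g_j$. A student node is *frozen* if $\hat h_k$ is exactly constant on $x_\nu+V_\nu$. The slice is *$\ell$-adapted* if $\hat g_Z=0$ on $x+V$, and every student node in layers $\le\ell$ is frozen or tracks a teacher node. Smaller slices through $(x_\nu)$ remain adapted.

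On an $(\ell-1)$-adapted slice, consider the open set where $\hat g_j$ has the sign of $g_j(x)$ for every $j$ in layers $\le\ell-2$. On its compact subsets, the student's nodes in those layers eventually keep their signs as well. Hence, for nodes $i$ and $k$ of layer $\ell$, eventually

$$
g_i=\hat g_i+\sum_jW_{ij}\sigma(\xi_j),\qquad
h_k=\hat h_k+\sum_{j\text{ tracked}}A_{k\pi(j)}\sigma(\xi_j^\nu). \tag{5}
$$

Here $j$ ranges over layer $\ell-1$, the $\xi_j$ are affine, and $\xi_j^\nu=\pm\hat h_{\pi(j)}\to\xi_j$.

Put $N=cn+n^{3/4}$.

**Lemma 6 (Existence of Adapted Slices).** *There are constants $c_1,C_1>0$ with the following property. Suppose $s_1,\dots,s_\ell\le cn$. Let $x_\nu\to x\notin\mathcal N$, where $x$ is regular and $N+|Z|\le c_1n$. Then there is an $\ell$-adapted slice through $(x_\nu)$ whose codimension, and whose number of untracked teacher nodes in layers $\le\ell$, are at most $C_1(N+|Z|)$.*

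*Proof.* Start with $V_\nu=\ker M_Z$ and argue by induction. Suppose we have an $(\ell-1)$-adapted slice of codimension $p$, and put $K=10^4p+\lceil n^{3/4}\rceil$. For small $c_1$, we have $LK\le\gamma n$, and at least $0.99n$ nodes of each lower layer are tracked.

Call a teacher node of layer $\ell$ *lost* if it is outside $Z$, has at most one dedicated node, and is not tracked. We claim that fewer than $K$ nodes are lost.

**Case 1: $\ell=1$.** A lost node has no dedicated node. Suppose there are $K$ such nodes. Choose a regular point outside $\mathcal N$ at which no node vanishes. Such points exist in any ball of regular points, by (T1). Apply Lemma 3 there, with $V=\mathcal X$, to these $K$ nodes and to $K$ nodes of each higher layer. By (3), the result is a $1$-corner. It has at least $0.999K$ uncovered first-layer nodes, contradicting Lemma 5.

**Case 2: $\ell\ge2$.** Suppose $U$ is a set of $K$ lost nodes. Choose a set $T$ of $K$ tracked nodes in layer $\ell-1$ that meets every agreement set of size at most $0.6n$ in at most $0.7K$ nodes. A random choice works by Hoeffding's inequality, since there are at most $3n^3$ nonempty agreement sets.

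Apply Lemma 3 to the union of $T$, $U$, and $K$ nodes outside $Z$ in each higher layer. We obtain $y$ and $C=J\cup Q$, where $J=C\cap T$.

We first show that every orthant $S\ne\emptyset$ of $J$ contains an $\ell$-corner near $y$ with vanishing set $Q$. Since $\hat g_Z=0$, formula (3) expresses each node of $Z$ near $y$ as a function of the lower nodes of $C$. So $g_C$ and $\hat g_C$ are related by a triangular homeomorphism, and $g_C$ is an open map near $y$. We may therefore prescribe $g_Q=0$ together with any small $\xi_J$ in orthant $S$.

The nodes of $Z$ below layer $\ell$ vanish identically near $y$. Treat its other nodes $i$ in order of layers. On an open set of values $\xi_J$ where the earlier ones have fixed signs, (3) gives $g_i=\sum_{j\in S}B'_{ij}\xi_j$. Here $B'$ belongs to the pattern in which the positive nodes of $Z$ are also switched on. Its entries are nonzero by (T2). So a generic $\xi_J$ makes all these nodes nonzero, and gives the required corner.

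By (5) and Lemma 5, in each orthant $S\ne\emptyset$ the student's layer $\ell$ covers a $1-o(1)$ fraction of $U\cap Q$.

On the other hand, fix $i\in U\cap Q$ and apply Lemma 4. A node and scale whose agreement set has size at most $0.6n$ cover $g_i$ in at most a $2^{-0.29K}$ fraction of the orthants. The only remaining possibility is the single dedicated node $k$, with scale $\eta_k$. Its subcube omits $S=\emptyset$, since otherwise $\eta_k\hat h_k\to\hat g_i$ and $i$ would be tracked. Thus $i$ is covered in at most a $1/2+o(1)$ fraction of the orthants. Averaging over $i$ gives a contradiction, and the claim follows.

**Counting argument.** At most $K+|Z|$ nodes of layer $\ell$ have no dedicated node. Since $m_\ell\le n+cn$, at most $cn+K+|Z|$ have two or more. So $O(N+|Z|+p)$ teacher nodes of this layer are untracked, and $O(N+|Z|+p)$ student nodes track nothing. Freeze the latter by intersecting $V_\nu$ with the kernels of their gradients. This completes the induction. ∎

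### A.9 Lemma 7

From now on, when treating layer $\ell$, we assume the widths of Theorem 1 if $\ell<L$ and those of Theorem 2 if $\ell=L$.

The *readouts* of layer $\ell<L$ are the $n$ teacher nodes $i'$ of layer $\ell+1$. The student's version of $i'$ is $\eta_{\pi(i')}h_{\pi(i')}$, when this is defined. The only readout of layer $L$ is the output, whose student version is $f$. Write $w_{i'k}$ for the coefficient of $\sigma(h_k)$ in the student's version of $i'$.

**Lemma 7 (Slope Test).** *Let $O$ be a ball of regular points in a slice of codimension $p\le2C_1N+2$. Suppose the layer-$\ell$ pre-activations of both networks are eventually affine on $O$, and the hyperplane $\{g_i+\theta=0\}$ passes through its center. Suppose also that no teacher node of layer $\ell$ changes sign in $O$, except for $i$ when $\theta=0$.*

1. *If $\theta=0$, the student's layer-$\ell$ activations are not all eventually affine on $O$.*
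2. *If all of them except $\sigma(h_k)$ are eventually affine, and $\eta_kh_k\to g_i+\theta$ on $O$, then $w_{i'k}\to W_{i'i}\mathbf 1[\theta=0]$ for more than half of the readouts $i'$.*

*Proof.* A teacher node that vanishes at a generic point of $O$ vanishes on a neighborhood of it in the slice. By regularity and (T1), there are at most $p$ such nodes. Choose four collinear generic points of $O$ outside $\mathcal N$, two on each side of the hyperplane.

If $\ell<L$, apply Lemma 6 for layer $\ell+1$ to each of the four corresponding sequences of points. For small $c$, at most $n/10$ readouts are untracked in each application. So for more than half of the readouts, the student's version converges to the teacher's at all four points. If $\ell=L$, this follows from (4).

Let $\Phi$ be the slope between the two points on one side minus the slope between the other two. This linear functional vanishes on affine functions, and $\varphi:=\Phi(\sigma(g_i+\theta))\ne0$. On teacher readout $i'$ it equals $W_{i'i}\mathbf 1[\theta=0]\varphi$.

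If all student activations were eventually affine, $\Phi$ would eventually vanish on the student's version. This proves part 1. In part 2 its value is $w_{i'k}\Phi(\sigma(h_k))$, and $\Phi(\sigma(h_k))\to\varphi$ for either sign $\eta_k$. ∎

### A.10 Lemma 8

**Lemma 8 (Offsets of Dedicated Nodes).** *Let teacher node $i$ of layer $\ell\ge2$ have at most two dedicated nodes. There is a set $D$ of these nodes with the following property. For every sequence $x_\nu\to x\in\Omega\setminus\mathcal N$, the offsets $\theta_k=\lim(\eta_kh_k-g_i)(x_\nu)$, $k\in D$, satisfy:*

1. *$\theta_k=0$ for some $k\in D$.*
2. *If $|\theta_k|<1$ and no other node of $D$ has the same offset, then $w_{i'k}\to W_{i'i}\mathbf 1[\theta_k=0]$ for more than half of the readouts.*

*Proof.* **Step 1: choice of $D$.** We also choose a set $P$ of nodes in layer $\ell-1$.

- If two dedicated nodes have agreement sets of size at least $0.95n$, let $D$ contain both, and let $P$ be the intersection of these sets.
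- Otherwise, if one has an agreement set of size at least $0.99n$, let $D$ contain it, and let $P$ be that set.
- Otherwise, let $D=\emptyset$, and let $P$ be the whole layer.

In each case $|P|\ge0.9n$, and $\eta_kA_{k\pi(j)}\to W_{ij}$ for $k\in D$ and $j\in P$. Every agreement set with $i$ of a node outside $D$ misses at least $0.01n$ elements of $P$.

**Step 2: choice of the slice.** Take the $(\ell-1)$-adapted slice given by Lemma 6. Impose the at most two further constraints that $\eta_k\hat h_k-\hat g_i$ be constant on $x_\nu+V_\nu$ for $k\in D$. The codimension is $p\le2C_1N+2$. Consider the region where (5) holds and $\xi_j\le0$ for all $j$ in layer $\ell-1$, except possibly tracked nodes of $P$. There, (5) gives

$$\eta_kh_k-g_i\to\theta_k\quad\text{locally uniformly}\qquad(k\in D). \tag{6}$$

Put $R=1+2\sqrt{\kappa/\gamma}$. Let $P'$ be the set of tracked nodes of $P$ with $|g_j(x)|\le R$. By regularity, $|P\setminus P'|\le0.002n$ for small $c$.

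Put $K=10^4p+\lceil n^{3/4}\rceil$. By random sampling, choose a $K$-subset $T\subseteq P'$ such that every agreement set with $i$ of a node outside $D$ misses at least $0.005K$ of its elements. Lemma 3 gives a point $y_0$ and a set $J\subseteq T$ of at least $0.999K$ nodes that vanish there. For small $c$ we have $\|y_0-x\|\le\mu\sqrt n/3$, so $y_0$ is regular. Also $|g_i(y_0)|\le n^{1/4}+\tau$.

**Step 3: both signs of $g_i$.** By (T2), choose $T_+,T_-\subseteq P'\setminus T$, each of size $\lfloor\gamma_1n\rfloor$, with $\pm W_{ij}\ge0.1/\sqrt n$ on $T_\pm$. Here $\gamma_1$ is a small constant, fixed before $c$. We choose it so that Lemma 2 applies to $T_\pm$, with $z=g(y_0)$ and $I_j=[-3R,3R]$, and gives $\|v\|\le\mu\sqrt n/3$. For small $c$ we have $p\le|T_\pm|/2$.

Take an outcome $v$ for $T_+$ that satisfies property 2. The nodes of $J$ stay zero at $y_0\pm v$. Since $|z_j|\le2R$ on $T_+$,

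$$
g_i(y_0+v)+g_i(y_0-v)-2g_i(y_0)=\sum_{j\in T_+}W_{ij}\,\sigma\big(|(Mv)_j|-|z_j|\big)\ge\frac{0.1\,R\,|T_+|}{2\sqrt n}.
$$

The right side has order $\sqrt n$. So $g_i>1$ at one of the points $y_0\pm v$, which we call $y_+$. In the same way, $T_-$ gives a point $y_-$ with $g_i(y_-)<-1$.

**Step 4: a transversal direction.** Split $J=J_0\cup J_1$ with $|J_0|=p+1$. Let $E$ be the subspace of $V$ along which all $\xi_j$ with $j\in J_1\cup T_+\cup T_-$ are constant. The rows of $M$ indexed by $J\cup T_+\cup T_-$ are independent, and $V$ has codimension $p$. So some $\xi_{j_0}$ with $j_0\in J_0$ is nonconstant along $E$.

Hence $\hat g_i$ or $\hat g_i+W_{ij_0}\xi_{j_0}$ is nonconstant along some $e\in E$. Put $S_0=\emptyset$ or $S_0=\{j_0\}$ accordingly.

Let $\mathcal K$ consist of the points of the slice at distance less than $\mu\sqrt n$ from $x$ at which

- $\xi_{J_1}=0$, and $\xi_{J_0}$ lies in orthant $S_0$;
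- all nodes of layers $\le\ell-1$ outside $J\cup T_+\cup T_-$ have the same signs as at $x$.

This set is convex, and it is open in the flat $\{\xi_{J_1}=0\}$. The gradients of $\xi_J$ are independent on $V$, so $y_\pm$ lie in its closure. Thus, for any $|\theta|<1$, the function $g_i+\theta$ has a zero in $\mathcal K$.

On $\mathcal K$ this function has a constant nonzero slope along $e$, so its zero set is locally a graph in direction $e$. The hyperplanes $\{\xi_j=0\}$ with $j\in T_\pm$ are parallel to $e$. They do not contain the flat, because they miss $y_0$. We can therefore choose a zero $y\in\mathcal K$ on none of them.

**Step 5: isolating the kink.** Near $y$ in the slice, only the nodes of $J_1$ switch in (5). Because of the direction $e$, Lemma 4 applies to $g_i+\theta$.

Each agreement set of a student node outside $D$ misses at least $0.003K$ nodes of $J_1$. Such a node covers $g_i+\theta$ in at most a $2^{-0.003K}$ fraction of the orthants. By the nonvanishing $2\times2$ minors, any other teacher node of layer $\ell$ covers it in at most two orthants. So there is an orthant in which none of these nodes covers $g_i+\theta$.

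The hyperplane $\{g_i+\theta=0\}$ meets this orthant arbitrarily near $y$. Take a small ball $O$ centered at a generic point of the intersection. By (6), the only student nodes of layer $\ell$ whose limit boundaries meet $O$ are the $k\in D$ with $\theta_k=\theta$.

Lemma 7 now applies. Taking $\theta=0$ gives part 1, and taking $\theta=\theta_k$ gives part 2. ∎

### A.11 Theorems 1 and 2

*Proof.* **Upper bounds.** If one of the upper bounds failed, there would be $\delta>0$ and a sequence of students with loss tending to zero, each leaving too many nodes not $\delta$-matched. It therefore suffices to prove each bound eventually, for the sequences of Section A.5.

*Layer 1.* Suppose teacher node $i$ has no dedicated node. By (T1) and (T3), its hyperplane passes within $n^{1/4}/a$ of $\Omega$. Take a small ball of regular points, centered at a generic point of this hyperplane. No other first-layer teacher boundary or student limit boundary meets the ball. This contradicts Lemma 7(1) with $V=\mathcal X$. So every first-layer node has a dedicated node, and is eventually $\delta$-matched.

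*Layers $\ell\ge2$, standard loss.* By Lemma 8(1), every teacher node has at least one dedicated node. Suppose $i$ has exactly one, $k$. Then $(\eta_kh_k-g_i)(x_\nu)\to0$ whenever $x_\nu\to x\in\Omega\setminus\mathcal N$. So the convergence is uniform on compact subsets of $\Omega\setminus\mathcal N$. One such subset has probability at least $0.99$, so $i$ is eventually $\delta$-matched.

Each remaining teacher node has at least two dedicated nodes. The dedicated sets are disjoint, so there are at most $s_\ell$ remaining nodes.

*Layers $\ell\ge2$, adversarial loss.* Now $\mathcal N=\emptyset$. Suppose $i$ has at most two dedicated nodes, and put $\phi_k=\eta_kh_k-g_i$. We claim that $\phi_k\to0$ uniformly on $\Omega$ for some $k\in D$. For $|D|=1$ this follows from Lemma 8(1). Suppose $D=\{1,2\}$ and the claim fails for both nodes.

By compactness of $\Omega$, there is a sequence of points with $\theta_2\ne0$. Along it, Lemma 8 gives $\theta_1=0$ and

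$$w_{i'1}\to W_{i'i}\ne0\quad\text{for more than half of the readouts.} \tag{7}$$

There is also a sequence with $\theta_1\ne0$. Fix $0<t<\min(1,|\theta_1|)$. The function $|\phi_1|$ is continuous on the connected set $\Omega$, and it eventually takes values both below and above $t$. So we can choose $x_\nu\in\Omega$ with $|\phi_1(x_\nu)|=t$.

Along this third sequence, Lemma 8(1) forces $\theta_2=0$. Lemma 8(2) then gives $w_{i'1}\to0$ for more than half of the readouts. This contradicts (7) and proves the claim.

Thus every teacher node has a dedicated node, and every node that is not eventually $\delta$-matched has at least three. There are at most $\lfloor s_\ell/2\rfloor$ such nodes.

**Lower bounds.** Fix $\ell\ge2$ and a node $j$ of layer $\ell-1$. By (T1), the level sets of $g_j$ in $\Omega$ have probability zero. So there is a shift $u=g_j-t_0$ with $\mathbb P(u=0)=0$ for which each strict sign has probability at least $0.4$. Copy the teacher, add the two nodes $\sigma(\pm u)$ to layer $\ell-1$, and set unused nodes to zero.

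For the adversarial loss, replace $\lfloor s_\ell/2\rfloor$ nodes of layer $\ell$ using (2) with $t=1$. This student equals the teacher on all of $\mathbb R^d$.

For the standard loss, replace $\min(s_\ell,n)$ nodes by the first two terms of (2). Each feature error is $\sigma(g_i-t|u|)$. It tends to zero almost surely as $t\to\infty$, and it is bounded by $|g_i|$. The upper layers are Lipschitz, so $\mathcal L_{\rm std}\to0$ by dominated convergence.

It remains to check that a replaced node $i$ is unmatched. Take any student node $k$ of layer $\ell$ and any real $\lambda$. On at least one of $\{u>0\}$ and $\{u<0\}$, the function $\lambda h_k-g_i$ is a constant plus a combination of at most three teacher pre-activations, with a coefficient vector of norm at least $1/2$. Indeed, if $k$ was not built from $i$, the coefficient of $g_i$ is $-1$. Otherwise, on one of the two sets the coefficients are $(\lambda-1,\pm\lambda t)$.

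By (T1), this combination has gradient norm at least $a/2$ for each pattern that occurs in $\Omega$. So the part of $\Omega$ where its modulus is at most $\delta$ has probability at most $2^{nL}\cdot4\delta/a$. For small $\delta$, uniformly in $k$, $\lambda$ and $t$, it follows that

$$\mathbb P(|\lambda h_k-g_i|>\delta)\ge1/3.$$

Hence $i$ is not $\delta$-matched. ∎

### A.12 Corollary 1

*Proof.* Again take a sequence with $\mathcal L_{\rm adv}\to0$, and fix a first-layer teacher node $i$. For small $z\perp\mathcal X$, the students converge to the teacher locally uniformly on $z+\mathcal X$.

Restricting to this translate changes only the first-layer biases, so (T1) and (T2) still hold. By the slack in (T3), the points within $\mu\sqrt n$ of $z+\Omega$ in this translate are regular. The hyperplane of $i$ still passes through the interior of this region. These are the only facts used in the layer-1 argument above. So for each small $z$, some student node covers $g_i$ on $z+\mathcal X$.

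For a given student node $k$, the scale $\lambda_k$ is determined up to a factor $1+o(1)$ by its gradient along $\mathcal X$. It can therefore be chosen independently of $z$. The set of $z\perp\mathcal X$ for which $h_k/\lambda_k\to g_i$ on $z+\mathcal X$ is then empty or an affine subspace.

Finitely many such sets cover a ball in $\mathcal X^\perp$, so one of them is all of $\mathcal X^\perp$. For that node, $h_k/\lambda_k\to g_i$ as affine functions on $\mathbb R^d$. ∎
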